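# What Discriminators Are Worth for Coverage: An Exponential Separation in Budgeted Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A text pattern can serve as an extractor, whose matches are read one at a time, or as a discriminator, whose hit count with a given instance is looked up. We determine how much the second use helps a system collect distinct correct instances. In our model, $K$ patterns have arbitrarily overlapping result lists of known length, each in random order. The value of an instance is revealed when it is extracted, the budget is $T$ unit-cost queries, and computation is free.

With extractors alone, a greedy policy obtains essentially a $1-1/e$ fraction of the optimal coverage. We prove that no policy improves on this fraction in the worst case until $T$ is *exponential* in $K$, and that an exponential budget is enough. When the same patterns are also used as discriminators, a $1-\varepsilon$ fraction is attainable up to an additive $\tilde O(K^2/\varepsilon^2)$. We match this with a lower bound: the minimax loss of coverage is $\min\{T,(KT)^{2/3}\}$, up to a factor $T^{o(1)}$.

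## 1. Introduction

Pattern learning gives an information extraction system far more patterns than it can afford to run. Their matches overlap heavily, so a pattern that looks productive may only return instances that other patterns would have supplied anyway. The system has to learn about these overlaps with the same queries that it needs for extraction.

Downey, Etzioni, Soderland, and Weld (2004) observed that a learned pattern has two uses. As an *extractor*, "headquartered in <*City*>" produces candidate cities. As a *discriminator*, it supplies the hit count of a phrase such as "headquartered in Boston". They used extractors to improve coverage and discriminators to improve accuracy, and proved that ordering discriminators by marginal utility (*MU*) is optimal in two special cases. They left open how a system should divide its resources among the different uses of its patterns.

We answer this question for extractors and discriminators when the objective is coverage. We assume that result lists have known lengths and random order, that the value of an extracted instance is known, and that only queries are charged. A hit count produces no new instance, yet it reduces the budget needed for near-optimal coverage from exponential to nearly quadratic. Writing OPT for the optimal coverage, our contributions are:

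1. We prove that once $K\ge C_\varepsilon\log T$ and $T$ is large, every policy that uses only extractors can be held to $(1-1/e+\varepsilon)\,\mathrm{OPT}$. This holds for adaptive, randomized policies with unlimited computation (Theorem 1).
2. We show that both the constant and the threshold are right. A learned form of *MU* attains $1-1/e$ when $K\log K=o(T)$, and extraction alone is near-optimal when $K=o(\log T)$, in each case up to an additive $o(T)$ (Theorems 2 and 3). These two results adapt known methods.
3. We give a policy that uses patterns in both roles and obtains $(1-\varepsilon)\,\mathrm{OPT}-O(K^2\varepsilon^{-2}\log(K/\varepsilon))$. We prove that no bound polynomial in $K$ and $1/\varepsilon$ can lower either exponent (Theorems 4 and 5).

Section 2 defines the problem. Section 3 treats extractors alone, and Section 4 adds discriminators. We review related work in Section 5 and list open questions in Section 6.

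## 2. Choosing Among Patterns

### The Extraction Problem

There are $K\ge2$ patterns. Pattern $i$ has a *list* of $n_i$ occurrences, each of which names an instance. Instance $v$ occurs $c_i(v)$ times in list $i$ and has a value $w(v)\in[0,1]$, for example 1 if it is correct and 0 otherwise. We call the counts and values a *corpus*. Empty lists are allowed, and our policies ignore them.

A policy may make $T$ queries of two kinds:

- **Extract**$(i)$ returns the next unread entry of list $i$, if there is one.
- **Count**$(i,v)$ returns $c_i(v)$, for an instance $v$ that has already been extracted.

A policy is *extraction-only* if it never calls Count. Its *coverage* is the total value of the distinct instances it extracts. We make three assumptions.

**A1:** Each query costs one unit, and computation is free.

**A2:** The lists are in independent, uniformly random order.

**A3:** The policy knows $T$ and the lengths $n_i$, and it learns $w(v)$ when it extracts $v$. It knows nothing else about the corpus in advance.

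**Definition:** OPT is the expectation, over the orders, of the largest coverage of any prefixes of total length at most $T$. The *regret* of a policy is OPT minus its expected coverage.

Thus $\mathrm{OPT}\le T$, and OPT bounds even a policy that sees every list beforehand. Our lower bounds also hold against a benchmark that knows the corpus but not the orders.

### Plans

It is convenient to generate the orders by giving each occurrence an independent uniform *label* in $[0,1]$ and sorting. The sorted labels are independent of the order, so a policy can draw them itself.

A *plan* $\tau\in[0,1]^K$ reads the occurrences of list $i$ whose label is at most $\tau_i$. Its expected cost is $\sum_i\tau_in_i$, and its expected coverage is

$$F(\tau)=\sum_v w(v)\Big(1-\prod_i(1-\tau_i)^{c_i(v)}\Big).\tag{1}$$

The function $F$ is monotone. Also $F(a\tau)\ge aF(\tau)$ for $a\in[0,1]$, because an occurrence read by $\tau$ is read by $a\tau$ with probability $a$.

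Both the cost and the coverage of a fixed plan are sums of independent terms. If $Y$ is a sum of independent terms in $[0,b]$ and $0<\varepsilon\le1$, the Chernoff bound gives

$$P\big(|Y-EY|>\varepsilon EY+bz/\varepsilon\big)\le2e^{-z}.\tag{2}$$

Call $(|Y-EY|-\varepsilon EY)_+$ the *excess* of $Y$. By (2), the largest excess among $J$ such sums has expectation $O(b\ln(2J)/\varepsilon)$.

In the upper bounds we take $0<\varepsilon\le1/10$ and write $\Lambda=(K/\varepsilon)\ln(K/\varepsilon)$. All implied constants there are absolute. Consider the nonnegative vectors $u$ whose entries are multiples of $\varepsilon T/K$ and sum to at most $(1+\varepsilon)T$. The *grid* $\mathcal G$ consists of the corresponding plans

$$\tau_i=(1-3\varepsilon)\min\{1,u_i/n_i\}.$$

Each entry $u_i$ takes at most $g=2K/\varepsilon$ values, and $|\mathcal G|\le\min\{g^K,2^{2K/\varepsilon}\}$. Every grid plan has expected cost at most $(1-2\varepsilon)T$. Let $F^*$ be the maximum of $F$ on $\mathcal G$.

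**Lemma 1:** (a) $F^*\ge(1-O(\varepsilon))\,\mathrm{OPT}-O(\Lambda)$.

(b) Suppose a procedure uses a possibly random number $Q$ of queries to select $\hat\tau\in\mathcal G$ and then reads $\hat\tau$. If it is halted after $T$ queries, its expected coverage is at least $(1-\varepsilon)E[F(\hat\tau)]-E(Q-\varepsilon T)_+-O(\Lambda)$.

**Proof:** (a) Round the optimal prefix lengths up to multiples of $\varepsilon T/K$. This gives one of the vectors $u$ above. Put $\pi_i=\min\{1,u_i/((1-\varepsilon)n_i)\}$.

If $\pi_i=1$, the plan $\pi$ reads all of list $i$. Otherwise it reads a binomial number of entries with mean $u_i/(1-\varepsilon)$, and it falls short of $u_i$ by at most the excess of that binomial. There are at most $g$ such binomials per list, so the expected total shortfall is $O(\Lambda)$.

The coverage of $\pi$ is at most $(1+\varepsilon)F(\pi)$ plus the largest of at most $g^K$ excesses, which again has expectation $O(\Lambda)$. Finally, $(1-\varepsilon)(1-3\varepsilon)\pi$ lies below a grid plan, so $(1-\varepsilon)(1-3\varepsilon)F(\pi)\le F^*$.

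(b) First run the procedure without halting it. Up to the largest excesses over $\mathcal G$, the plan $\hat\tau$ covers at least $(1-\varepsilon)F(\hat\tau)$ and costs at most $(1-\varepsilon)T$. Each query beyond the first $T$ adds at most 1 to the coverage. ■

## 3. Extractors Alone

### A Barrier at $1-1/e$

Suppose the patterns come in groups. In one group the lists partition a set of about $T$ instances. In all the others they overlap at random, so that $T$ reads cover only a $1-1/e$ fraction of the set. Ordinarily a small sample would reveal the good group by its lack of collisions. The next lemma lets us hide this signal behind a small share of frequently repeated instances.

Let $U_+$ be the uniform distribution on the unit vectors of $\{0,1\}^k$. Let $U_-$ have $k$ independent Bernoulli$(1/k)$ coordinates.

**Lemma 2:** Let $0<\eta\le1$, let $d\ge1$ be an integer, and let $X=\lceil4d^2/\eta\rceil$. There are distributions $P_+$ and $P_-$ on $\{0,\dots,X\}^k$ with the following properties.

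(i) They give the same expectation to every polynomial of degree at most $d$.

(ii) Each $P_\pm$ is a mixture of $U_\pm$, with weight at least $1/(1+\eta)$, and a second component, the *mask*. The mask contributes at most $2\eta/k$ to the mean of each coordinate.

**Proof:** Let $p$ be a univariate polynomial of degree at most $d$ with $|p|\le1$ on $\{1,\dots,X\}$. In the supremum norm on $[0,X]$, Markov's inequality gives $\|p'\|\le(2d^2/X)\|p\|\le(\eta/2)\|p\|$. Since $\|p\|\le1+\|p'\|$, we get $\|p\|\le2$, and so $|p(1)-p(0)|\le\eta$.

By the Hahn–Banach theorem, there are numbers $\beta_1,\dots,\beta_X$ with $\sum_m|\beta_m|\le\eta$ such that

$$p(1)-p(0)=\sum_m\beta_mp(m)\quad\text{whenever }\deg p\le d.$$

Let $R$ be a polynomial of degree at most $d$ on $\mathbb R^k$, and let $z\in\{0,1\}^k$. Taking $p(m)=(R(mz)-R(0))/m$ gives

$$R(z)-R(0)-\nabla R(0)\cdot z=\sum_m\frac{\beta_m}{m}\big(R(mz)-R(0)\big).$$

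The signed measure $\Delta=U_+-U_-$ has total mass zero and mean zero. Summing the identity against $\Delta$ therefore shows that $\int R\,d\Delta=\int R\,d\nu$, where

$$\nu=\sum_{z,m}\Delta(z)\frac{\beta_m}{m}\,\delta_{mz}$$

and $\delta_{mz}$ is the point mass at $mz$.

The positive and negative parts $\nu^+,\nu^-$ have the same mass $a\le\eta$. Also $\int x_j\,d|\nu|\le\eta\sum_z|\Delta(z)|z_j\le2\eta/k$. Take $P_+=(U_++\nu^-)/(1+a)$ and $P_-=(U_-+\nu^+)/(1+a)$. ■

**Theorem 1:** For every $\varepsilon\in(0,1/e)$ there are constants $C$ and $T_0$ such that the following holds whenever $T\ge T_0$ and $K\ge C\ln T$. For every extraction-only policy there is a corpus, with all values equal to 1, on which the regret is at least $(1/e-\varepsilon)T$. In particular, the expected coverage is at most $(1-1/e+\varepsilon)\,\mathrm{OPT}$.

If $K\ge C\ln^5T$, the corpus can be chosen so that no list repeats an instance.

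**Proof:** We draw a random corpus and bound the average regret. Set

$$\eta=\varepsilon/10,\quad k=\lceil1/\eta\rceil+1,\quad M=\lceil(1+2\eta)T\rceil,\quad d=\lceil2\ln M\rceil,$$

and take $X$ and $P_\pm$ from Lemma 2. Let $S=1$ for the first claim and $S=X$ for the second. Put

$$N=\Big\lfloor\frac{T}{kS}\Big\rfloor,\quad\theta=\frac{d}{8kX},\quad s=\Big\lfloor\frac{\theta N}{2}\Big\rfloor,\quad B=\Big\lceil\frac{T}{\eta s}\Big\rceil.$$

We use $B$ groups of $kS$ lists and leave any other lists empty. The number of lists used is $kSB=O_\varepsilon(S^2\ln T)$, as the theorem allows. Below, $o(\cdot)$ refers to $T\to\infty$ with $\varepsilon$ fixed.

*The corpus.* One uniformly chosen group is *good* and the others are *bad*. There are $M$ instances, shared by all groups. In each group, each instance independently draws a vector $x$, from $P_+$ if the group is good and from $P_-$ if it is bad.

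For each coordinate $j$, the instance has $X$ *slots*, of which a uniformly random set of $x_j$ are *occupied*. Coordinate $j$ owns $S$ of the group's lists, and each of them receives $X/S$ fixed slots of every instance. When $S=X$, no list can repeat an instance.

Give every slot an independent uniform label. A list consists of its $N$ occupied slots of smallest label, in increasing order of label. If it has fewer than $N$ occupied slots, it consists instead of $N$ new instances in random order. Given the contents of the lists, their orders satisfy A2.

The number of occupied slots of a list has mean at least $M/(kS(1+\eta))\ge(1+\eta/2)N$ and variance at most $MX^2$. By Chebyshev's inequality, with probability $1-o(1)$ no list needs to be replaced.

*The good group.* Reading this whole group costs $kSN\le T$. Its occurrences that do not come from a mask name distinct instances. The expected number of mask occurrences is at most $2\eta M$. For large $T$, the average of OPT is therefore at least $(1-3\eta)T$.

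*The bad groups.* By Hoeffding's inequality, with probability $1-o(1)$ the $t$-th entry of every list has label at most $t/N+T^{-1/3}$, for all $t\le N$.

Fix prefix lengths $t_i$ for the bad lists, with sum at most $T$, and let $\tau_i=\min\{1,t_i/N+T^{-1/3}\}$. For each coordinate of each bad group, let $\bar\tau$ be the average of $\tau_i$ over its $S$ lists. These averages sum to at most $k+o(1)$.

Call an instance *caught* if, in some bad list $i$, it has an occupied slot with label at most $\tau_i$. The probability that it is caught through a draw from $U_-$ is at most

$$1-\prod(1-\bar\tau/k)\le1-\exp\Big(-\frac{k+o(1)}{k-1}\Big)\le1-\frac1e+\eta+o(1).$$

The probability that it is caught through a mask is at most $\sum\bar\tau\cdot2\eta/k\le2\eta+o(1)$.

Instances are independent, and there are only $\exp(O_\varepsilon(\ln^6T))$ choices of prefix lengths. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ *every* way of making $T$ reads in the bad groups covers at most $(1-1/e+3\eta+o(1))M$ instances.

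*Short prefixes do not reveal the type of a group.* Fix a group, and call a slot *early* if its label is at most $\theta$. An instance has $d$ or more early slots in this group with probability at most

$$\binom{kX}{d}\theta^d\le(e/8)^d\le M^{-2}.$$

So with probability $1-o(1)$ no instance does. Condition on labels for which this holds.

Given $x$, the probability that $a$ specified slots of coordinate $j$ are occupied and $b$ other specified slots are empty is $(x_j)_a(X-x_j)_b/(X)_{a+b}$, in falling factorials. This is a polynomial of degree $a+b$. Each occupancy pattern of an instance's early slots therefore has a probability that is a polynomial in $x$ of degree at most $d$. By Lemma 2 and independence across instances, the occupancy of all early slots has exactly the same law whether the group is good or bad.

Under either law, with probability $1-o(1)$ no list of the group is replaced and each has at least $s$ occupied early slots. The early slots then determine the first $s$ entries of each list. Hence the joint laws of these prefixes, in the good and the bad case, are at total variation distance $o(1)$.

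*The policy misses the good group.* Suppose first that all groups are bad. The policy makes more than $s$ queries to at most $T/s$ groups. It therefore does so to a uniformly chosen group with probability at most $T/(sB)\le\eta$.

Whether it does so depends only on its coins, the other groups, and the first $s$ entries of the chosen group's lists. Groups are independent, so the probability is at most $\eta+o(1)$ when the chosen group is good. The average coverage is thus at most

$$(\eta+o(1))T+s+(1-1/e+3\eta)M\le(1-1/e+7\eta)T$$

for large $T$. The average regret is at least $(1/e-10\eta)T$, and some corpus attains the average. ■

As a corollary, suppose extraction-only policies guarantee $(1-1/e+\varepsilon)\,\mathrm{OPT}-A$ for every budget and every corpus with $K$ patterns. Apply Theorem 1 with $\varepsilon/2$ and $T=\lfloor e^{K/C}\rfloor$. For large $K$ it gives $A\ge\varepsilon T/2=e^{\Omega_\varepsilon(K)}$.

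### Marginal Utility Meets the Barrier

For extractors, the *MU* rule reads from the list with the largest expected gain in coverage. These gains are unknown, so we learn them with a bandit algorithm, in the manner of (Streeter & Golovin 2008).

**Theorem 2:** Some extraction-only policy has expected coverage at least $(1-1/e-O(\varepsilon))\,\mathrm{OPT}-O(\Lambda)$ on every corpus.

**Proof:** Let $W_j$ be the coverage after $j$ queries, and let $\alpha_j=(1-1/T)^{T-j}$. Choose lists by Exp3 with exploration rate $\varepsilon$, giving it the reward $y_j=\alpha_j(W_j-W_{j-1})\in[0,1]$.

Let $\hat y_{ji}$ be $y_j$ divided by the probability of choosing $i$ if list $i$ is chosen at step $j$, and zero otherwise. The proof of Theorem 3.1 in (Auer et al. 2002) shows that, on every run and for every $i$,

$$\sum_jy_j\ge(1-\varepsilon)\sum_j\hat y_{ji}-\frac{K\ln K}{\varepsilon}-(e-2)\frac{\varepsilon}{K}\sum_{j,i'}\hat y_{ji'}.$$

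Let $\mu_{ji}$ be the expected gain from list $i$ at step $j$, given the past. Taking expectations gives

$$E\sum_jy_j\ge(1-2\varepsilon)\max_iE\sum_j\alpha_j\mu_{ji}-\Lambda.$$

By A2, $n_i\mu_{ji}\ge\sum_vw(v)c_i(v)$, where the sum is over the instances not yet extracted. For the best grid plan $\tau$, it follows that $\sum_i\tau_in_i\mu_{ji}\ge F^*-W_{j-1}$. Since $\sum_i\tau_in_i\le T$,

$$E\sum_j\alpha_j(W_j-W_{j-1})\ge\frac{1-2\varepsilon}{T}\,E\sum_j\alpha_j(F^*-W_{j-1})-\Lambda.$$

The sum $\sum_j\alpha_j\big(W_j-(1-1/T)W_{j-1}\big)$ telescopes to $W_T$, and $\sum_j\alpha_j/T\ge1-1/e$. Hence $EW_T\ge(1-2\varepsilon)(1-1/e)F^*-\Lambda$. Lemma 1(a) completes the proof. ■

### An Exponential Budget Is Enough

**Theorem 3:** Some extraction-only policy has expected coverage at least $(1-O(\varepsilon))\,\mathrm{OPT}-\exp\big(O(K\varepsilon^{-1}\ln(1/\varepsilon))\big)$ on every corpus.

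**Proof:** Let $r=2K/\varepsilon$ and $H=(2/\varepsilon)^r$. We first construct a function $\varphi$ with $\varphi(0)=0$, $|\varphi|\le H$, and

$$\big|E\varphi(\mathrm{Bin}(y,1/r))-1\big|\le\varepsilon\quad\text{for all integers }y\ge1.\tag{3}$$

Put $L=2r\ln(2/\varepsilon)$ and $\chi(\zeta)=e^{L(1/\zeta-1/r)}/(\zeta-r)$, and define

$$\varphi(z)=-\,\mathrm{Re}\,\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=1}\big(1-(1-\zeta)^z\big)\chi(\zeta)\,d\zeta.$$

On this circle $\mathrm{Re}(1/\zeta)=1/2$, so $|\varphi|\le2e^{L/2}/(r-2)\le H$.

Averaging over $z\sim\mathrm{Bin}(y,1/r)$ replaces the first factor by $1-(1-\zeta/r)^y$. Between the circles $|\zeta-1|=1$ and $|\zeta-r|=r$, the resulting integrand is bounded near 0. Its only pole there is at $r$, with residue 1. On the outer circle $\mathrm{Re}(1/\zeta)=1/(2r)$, so that circle contributes at most $2e^{-L/(2r)}=\varepsilon$. The residue theorem gives (3).

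The policy first reads the plan with entries $\min\{1,T/(rn_i)\}$. Its cost $Q$ has mean at most $\varepsilon T/2$, so $E(Q-\varepsilon T)_+=O(1)$ by (2).

For $\tau\in\mathcal G$, let $Z_\tau(v)$ be the number of occurrences of $v$ read by the plan $\tau/r$. All of these have now been seen. Define

$$\hat F(\tau)=\sum_vw(v)\varphi(Z_\tau(v)).$$

Given that $\tau$ would read $y$ occurrences of $v$, the count $Z_\tau(v)$ is $\mathrm{Bin}(y,1/r)$. So (3) gives $|E\hat F(\tau)-F(\tau)|\le\varepsilon F(\tau)$.

The terms of $\hat F(\tau)$ are independent, so its variance is at most $H^2F^*$. Therefore

$$E\max_{\tau\in\mathcal G}|\hat F(\tau)-E\hat F(\tau)|\le H\sqrt{|\mathcal G|F^*}\le\varepsilon F^*+H^2|\mathcal G|/\varepsilon.$$

The policy reads the grid plan that maximizes $\hat F$, and Lemma 1 applies. ■

Theorems 1–3 give a dichotomy for the minimax regret of extraction-only policies as $T\to\infty$. It is $o(T)$ when $K=o(\log T)$. It is $(1/e+o(1))T$ when $K/\log T\to\infty$ and $K\log K=o(T)$.

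## 4. Extractors With Discriminators

### A Nearly Quadratic Budget Is Enough

The policy proceeds as follows:

(1) Sample $m=\lfloor\varepsilon T/(2K^2)\rfloor$ independent uniform occurrences from each list.

(2) Apply all $K$ patterns as discriminators to each sampled instance.

(3) Read the grid plan that maximizes the estimate $\hat F$ defined below.

For step (1), draw $m$ uniform positions and let the $a$-th distinct position stand for the $a$-th entry of the list. By A2 this gives the required law with at most $m$ reads. Steps (1) and (2) cost at most $Km(K+1)\le\varepsilon T$ queries.

Given $\tau$, write $t_i=\tau_in_i$ and rank the lists by decreasing $t_i$, breaking ties by index. Write $j\prec i$ if $j$ is ranked before $i$. For $v$ in list $i$ with $\tau_i>0$, let

$$\psi_i(v)=w(v)\,\frac{1-(1-\tau_i)^{c_i(v)}}{\tau_ic_i(v)}\prod_{j\prec i}(1-\tau_j)^{c_j(v)}\ \in[0,1],$$

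and let $\psi_i=0$ if $\tau_i=0$. Define

$$\hat F(\tau)=\sum_i\frac{t_i}{m}\sum_{v\text{ sampled from list }i}\psi_i(v).\tag{4}$$

This credits each instance to the first list that covers it, as in (Karp, Luby, & Madras 1989). The ranking is what makes the budget quadratic. It ensures that terms with large weight depend on few coordinates of $\tau$, which saves a factor of $K$ over a direct union bound.

**Theorem 4:** On every corpus, this policy has expected coverage at least

$$(1-O(\varepsilon))\,\mathrm{OPT}-O\big(K^2\varepsilon^{-2}\ln(K/\varepsilon)\big).$$

For $T\ge2$ and a suitable $\varepsilon$, its regret is $O\big((KT)^{2/3}\ln^{1/3}T\big)$.

**Proof:** If $m=0$, then $\mathrm{OPT}\le T<2K^2/\varepsilon$ and the first bound is trivial. Otherwise $m\ge\varepsilon T/(4K^2)$.

A sample from list $i$ equals $v$ with probability $c_i(v)/n_i$. So the expectation of (4) telescopes to (1).

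Let block $l\ge0$ consist of the lists with rank in $[2^l,2^{l+1})$. Let $\hat F_l(\tau)$ be its part of (4), let $F_l(\tau)$ be the mean of that part, and let $b_l$ be the largest $t_i$ in the block. Since the ranking is decreasing,

$$\sum_l2^lb_l\le2\sum_it_i\le2T.$$

The variable $\hat F_l(\tau)$ is a sum of independent terms in $[0,b_l/m]$. Both it and $b_l$ are determined by the indices and grid entries of the lists of rank below $2^{l+1}$. As $\tau$ ranges over $\mathcal G$, there are therefore at most $(Kg)^{2^{l+1}}$ distinct such variables.

Apply (2) to each of them with $z=2^l(2\ln(Kg)+y)$, where $y\ge0$, and add over the at most $K$ blocks. With probability at least $1-2Ke^{-y}$, every $\tau\in\mathcal G$ satisfies

$$|\hat F(\tau)-F(\tau)|\le\varepsilon F(\tau)+\frac{2T}{\varepsilon m}\big(2\ln(Kg)+y\big).$$

Integrating over $y$ shows that the maximizer $\hat\tau$ has

$$E[F(\hat\tau)]\ge(1-2\varepsilon)F^*-O\big(K^2\varepsilon^{-2}\ln(K/\varepsilon)\big).$$

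Lemma 1 now gives the first claim. For the second, take $\varepsilon=(K^2\ln T/T)^{1/3}$. If this exceeds $1/10$, the claim already follows from $\mathrm{OPT}\le T$. ■

To choose its plan, this policy needs the values of the sampled instances only. Charging $O(K)$ queries to assess each of them would change only the constants.

### A Matching Lower Bound

To show that Theorem 4 is essentially optimal, we hide the best plan in weak parity constraints. Observing a constraint requires locating every occurrence of an instance, and locating one occurrence by hit counts takes about $K$ queries.

**Theorem 5:** There are absolute constants $C$ and $T_0$ such that the following holds for all $K\ge2$ and $T\ge T_0$. For every policy that uses Extract and Count, there is a corpus with values in $\{0,1\}$ on which the regret is at least

$$\min\{T,(KT)^{2/3}\}\cdot2^{-C\sqrt{\ln T}}.$$

**Proof:** Let $k=\min\{\lfloor K/2\rfloor,\lfloor\sqrt T\rfloor\}$, and let $d$ be the least odd integer with $d^2\ge\log_2T$. Set

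$$M=\lfloor T/d\rfloor,\quad q=2^{-d-3},\quad\delta=q(k^2/T)^{1/3},\quad h=\lceil\delta qM\rceil.$$

*The corpus.* We use $2k$ lists, named $(j,+)$ and $(j,-)$ for $j=1,\dots,k$. Draw $\sigma\in\{\pm1\}^k$ uniformly. Given $\sigma$, generate $M$ independent *pairs* of instances $(v,\bar v)$, with $w(v)=1$ and $w(\bar v)=0$, as follows.

A pair has $d$ *cells*. Cell $l$ independently draws a uniform index $j_l$ and two uniform labels, one for each of the lists $(j_l,\pm)$. The cells then receive signs $s_1,\dots,s_d$ with probability

$$2^{-d}\Big(1+\delta\prod_ls_l\sigma_{j_l}\Big).$$

Cell $l$ puts an occurrence of $v$ in list $(j_l,s_l)$ and an occurrence of $\bar v$ in list $(j_l,-s_l)$. Lists are sorted by label.

The list lengths depend only on the indices. Given $\sigma$ and all indices and labels, any $d-1$ signs of a pair are independent fair coins.

For a plan $\tau$, define

$$\rho=\frac1{2k}\sum_j(\tau_{j+}+\tau_{j-}),\qquad\kappa=\frac1{2k}\sum_j\sigma_j(\tau_{j+}-\tau_{j-}).$$

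Given $\sigma$, the plan has mean cost $2dM\rho$. Since $d$ is odd, its mean coverage is

$$\Phi(\tau)=M\big(1-(1-\rho)^d+\delta\kappa^d\big).\tag{5}$$

Let $\xi$ be $d$ plus the largest deviation of cost or coverage from its mean, over all plans. Cost and coverage are monotone in $\tau$, and each is a sum of $M$ independent terms in $[0,2d]$. Rounding $\tau$ to multiples of $1/T$ changes their means by at most 2. Hoeffding's inequality and a union bound therefore give $E\xi=O(d\sqrt{Mk\ln T})$.

Reading exactly the lists $(j,\sigma_j)$ gives $\rho=\kappa=1/2$ and costs at most $T+\xi$. Call the resulting value of (5) $\Phi^*$. The best coverage within the budget is at least $\Phi^*-2\xi$.

*The opening.* Regard a read as raising the threshold of its list continuously up to the next label. The *opening* of a run ends when $\rho$ reaches $q$, when $h$ Count queries have been made, or when the run ends, whichever comes first. Let $\tau'$, $\rho'$ and $\kappa'$ be the values at that moment.

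A cell becomes *exposed* when one of its two occurrences is read, or when Count is applied to a member of its pair and a list with its index. Given the indices and labels, the answers depend only on the signs of exposed cells. Let $Y$ be the number of pairs whose cells are all exposed during the opening. We claim that

$$EY=O(k\ln T+hd/k).\tag{6}$$

Fix $\sigma$ and the policy's coins. Also fix a vector of claimed list lengths, and a plan $\pi$ whose entries are multiples of $1/T$ with average at most $2q$. Consider the following simulation. It first exposes every cell that $\pi$ would read. It then runs the policy with the claimed lengths, until the policy has made $h$ Count queries or requests an entry beyond $\pi$.

A pair can end up fully exposed in the simulation in only three ways.

- All its cells are exposed at the start. This happens independently for each pair, with probability at most $(4q)^d\le1/M$.
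- It receives more than $k/4$ Count queries. At most $4h/k$ pairs do so.
- A Count query exposes a new cell of the pair, after at most $k/4$ earlier queries to that pair.

For the third case, condition on all exposed cells and all earlier answers. Other pairs are independent of this one. The exposed signs of this pair, of which there are at most $d-1$, say nothing about its hidden cells. So a hidden cell has index $j$ with probability proportional to $(1-\pi_{j+})(1-\pi_{j-})$, among the indices not yet queried for the pair. These weights are at most 1, and they sum to at least $k-k/4-4qk\ge k/2$. The query thus exposes a new cell with conditional probability at most $2d/k$.

It follows that the number $\tilde Y$ of fully exposed pairs in the simulation satisfies $\ln Ee^{\tilde Y}=O(1+hd/k)$. There are at most $(T+1)^{3k}$ simulations. The one that uses the true lengths, with $\pi$ equal to $\tau'$ rounded up, has $\tilde Y\ge Y$. The inequality $E\max\tilde Y\le\ln\sum Ee^{\tilde Y}$ now gives (6).

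*The opening learns little.* Let $P$ be the joint law of $\sigma$, the indices, the labels, the coins, and the signs exposed during the opening. Let $P_0$ be the same law when all signs are fair coins.

Under $P$, each newly exposed sign is fair unless it is the last of its pair. In that case its Kullback–Leibler divergence from a fair coin is at most $\delta^2$. By the chain rule and (6),

$$\mathrm{KL}(P\|P_0)\le\delta^2EY=O(q^2k\ln T+q^4k)=o(qk).$$

Under $P_0$, the vector $\sigma$ is independent of $\tau'$, and $\sum_j(\tau'_{j+}-\tau'_{j-})^2\le2qk$. Hence $E_0e^{k\kappa'}\le e^{qk/4}$. The variational inequality for KL divergence gives, for large $T$,

$$E\kappa'\le\mathrm{KL}(P\|P_0)/k+q/4\le q/2.\tag{7}$$

*The opening is costly.* Let $\tau$ be the final thresholds, and put $a=1/2-\rho(\tau)$. If the policy makes $Q$ Count queries, the budget constraint gives $2dMa\ge Q-\xi$.

Put $\omega=\rho'-\kappa'\in[0,2q]$. The quantity $\rho-\kappa$ measures reading in the wrong lists and never decreases, so $\kappa(\tau)\le1/2-a-\omega$. Substitute this bound in (5). Replacing $a$ by $a_+$ then changes the result by at most $2dM(-a)_+\le\xi$. Moreover,

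$$(1/2+a_+)^d\ge2^{-d}(1+2da_+),\qquad(1/2-a_+-\omega)^d\le2^{-d}(1-\omega).$$

It follows that

$$\Phi^*-\Phi(\tau)\ge2^{-d}\big(2dMa_++\delta M\omega\big)-\xi.$$

If $\rho'<q$, then either $Q\ge h$, or the run ended during the opening and $a\ge1/4$. In all cases, including $\rho'=q$, we have $2dMa_+\ge\delta M(q-\rho')-\xi$. Thus

$$\Phi^*-\Phi(\tau)\ge2^{-d}\delta M(q-\kappa')-2\xi.$$

The policy's coverage is at most $\Phi(\tau)+\xi$. By (7), its average regret is at least

$$2^{-d-1}\delta qM-5E\xi=\Omega\big(2^{-3d}(kT)^{2/3}/d\big)-O\big(\sqrt{dkT\ln T}\big).$$

The first term dominates for large $T$. Since $k\ge\min\{K,\sqrt T\}/3$ and $d=O(\sqrt{\ln T})$, the theorem follows. ■

As a corollary, a guarantee of $(1-\varepsilon)\,\mathrm{OPT}-O(K^a\varepsilon^{-b})$ for all $K$, $T$ and $\varepsilon$ requires $a\ge2$ and $b\ge2$. To see the first, take $T=K^2$ and $\varepsilon=K^{-\gamma}$, and let $\gamma\to0$. To see the second, take $K=2$ and $\varepsilon=T^{-1/(b+1)}$.

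## 5. Related Work

The two uses of a pattern, and the proposal to optimize over them jointly, come from (Downey et al. 2004). The theory in that paper concerns the assessment of a fixed set of extractions by discriminators of known precision and recall. Cost models for choosing an extraction strategy are developed in (Ipeirotis et al. 2006), and (Rekatsinas, Deshpande, & Parameswaran 2015) study the collection of entities through overlapping queries.

The closest sequential model is *optimal discovery* (Bubeck, Ernst, & Garivier 2013). There the sources are sampled with replacement, and a greedy policy based on Good–Turing estimates is shown to be near-optimal when no two sources share an item of interest. We allow arbitrary overlap, and our lists are finite and read without replacement. Theorem 1 uses this last feature, and we make no claim about sampling with replacement. For overlapping sources, the method of (Streeter & Golovin 2008) yields the fraction $1-1/e$, and Theorem 2 is an application of it.

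The constant $1-1/e$ is a known limit for submodular maximization with polynomially many value queries (Nemhauser & Wolsey 1978), and for maximum coverage in polynomial time unless P = NP (Feige 1998). The contrast between a partition and randomly overlapping sets comes from Feige's construction. Theorem 1 is a different kind of limit. Its obstacle is statistical, and it already appears when there are only $O_\varepsilon(\log T)$ candidate groups to choose from.

Moment matching is the standard route to lower bounds for counting distinct elements (Raskhodnikova et al. 2009; Valiant & Valiant 2011; Wu & Yang 2019). Lemma 2 is a multivariate form with a mask of small mass, and its first step follows (Ehlich & Zeller 1964). Extrapolation by a logarithmic factor is known for one population (Orlitsky, Suresh, & Wu 2016) and for several (Raghunathan, Valiant, & Zou 2017). The latter paper also proposes using it to allocate a budget. Theorem 3 follows that approach, with an estimator in the style of lossy population recovery (Moitra & Saks 2013; Polyanskiy, Suresh, & Wu 2017). Theorem 1 shows that adaptive sampling cannot carry it beyond logarithmically many lists.

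Combining samples with membership queries to estimate a union goes back to (Karp, Luby, & Madras 1989), and (Bringmann et al. 2025) prove a lower bound for that task. With the same kind of access, (Fu 2018) obtains a $1-1/e$ approximation for maximum coverage. Theorems 4 and 5 concern near-optimal selection among all plans, when the queries spent on learning are taken from the extraction budget.

## 6. Conclusions & Future Work

Under assumptions A1–A3, discriminators matter for coverage as well as for accuracy. Without them, the fraction $1-1/e$ achieved by marginal utility is the best worst-case guarantee until the budget is exponential in the number of patterns. With them, regret is $o(T)$ once $T$ grows faster than $K^2\log K$, and the minimax regret is $\min\{T,(KT)^{2/3}\}$ up to a factor $T^{o(1)}$.

These are bounds on queries. The policies of Theorems 3 and 4 search a grid of exponential size, and Feige's theorem suggests that this cannot be avoided in general.

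Several questions remain open. For lists without repeats, Theorems 1 and 3 place the threshold on $K$ only between $\log T$ and $\log^5T$. Theorem 5 does not determine the dependence on $K$ when $\varepsilon$ is a fixed constant. It would also be useful to allow ranked result lists, and to add pattern learning itself as a third kind of query.
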